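# Ascending Auctions for Deadline-Sensitive Jobs in Large Computing Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain, Menache, Naor and Yaniv gave a truthful sealed-bid mechanism for scheduling parallel batch jobs with deadlines. Its approximation factor for social welfare is $\frac{C}{C-k}\cdot\frac{s}{s-1}$, where $C$ is the capacity of the cluster, $k$ bounds the parallelism of a job, and $s$ is the slackness of the deadlines. We ask what can be achieved if the cluster must be sold by a deterministic ascending (clock) auction, with known job properties and private values. We show that in large clusters the best factor is $1+\Theta(1/s)$ over the whole range $s\ge1$.

Our main result is a clock auction with a constant factor that needs no slackness. It requires $C/k=\Omega(\log\log T\cdot\log\log\log T)$, where $T$ is the time horizon. Some growth with $T$ is necessary: for any fixed number of servers, the factor without slackness is unbounded. For $s>1$ we give a simpler auction whose factor tends to $s\ln\frac{s}{s-1}<\frac{s}{s-1}$ as $C/k$ grows. Finally, we show that in arbitrarily large clusters no deterministic clock auction has a factor below $1+\frac{1}{120s+108}$.

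**Keywords:** Clock Auctions, Deadline Scheduling, Deferred Acceptance, Cloud Computing

## 1 Introduction

**Background and motivation.** The owner of a batch job usually cares about when it finishes, and not about how servers are assigned to it along the way. The *bounded flexible scheduling* problem of Jain, Menache, Naor and Yaniv [10, 11] models such jobs. Their GreedyRTL mechanism [11] collects all bids, scans the jobs by decreasing value per unit of work, and admits each job that still fits. It is truthful, and it is nearly optimal when the cluster is large and the deadlines are loose. Its guarantee disappears as the slackness $s$ approaches one.

A sealed-bid mechanism asks a lot of its users. They must reveal what their jobs are worth to a provider with whom they will trade again, and they must trust its computation of the payments. A *clock auction* only raises prices, and a user leaves when her price becomes too high. Such auctions are obviously strategyproof and weakly group-strategyproof, and a winner reveals only that she can afford her price [14, 16]. The known bounds suggest that these properties are expensive. Deterministic clock auctions lose a factor $\Theta(\log n)$ on general packing problems with $n$ users [5, 18], and an unbounded factor even on a knapsack [6].

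This paper asks whether a large cluster can be sold by a clock auction, and how much slackness that takes. The difficulty is that one long, urgent job competes with many short ones. To find out whether the short jobs are worth more in total, a clock must raise their prices, and every job that leaves is lost for good. Appendix A surveys related work.

**Our contributions.** All results concern deterministic auctions. Job properties are known to the auctioneer, except where stated otherwise.

- *A constant factor without slackness.* The IntervalClock auction has a constant factor once $C/k=\Omega(\log\log T\cdot\log\log\log T)$ (Theorem 3.9). It makes room for long jobs by thinning groups of shorter ones. The users who leave a group then certify the value of those who stay. The constant, 1539, has not been optimized.
- *A better factor with slackness.* For $s>1$, the factor of the SimpleClock auction tends to $s\ln\frac{s}{s-1}=1+\frac1{2s}+O(s^{-2})$ as $C/k$ grows (Theorem 3.3). For $s\ge2$ it improves the bound of [11] for all $k<C$. The auction stays truthful with private job properties, provided that output is released at the reported deadline (Theorem 4.1).
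- *Lower bounds.* A loss of order $1/s$ is unavoidable however large the cluster is (Theorem 5.1). Without slackness, no fixed number of servers permits a constant factor (Theorem 5.4).
- *Interval scheduling.* For $n$ fixed intervals on $m$ machines, a constant factor is possible when $m=\Omega(\log n\log\log n)$ and impossible for every fixed $m$ (Corollary 3.10 and Theorem 5.4).

## 2 The Model

We use the scheduling model of [11]. A cluster offers $C$ units of work in each of the slots $1,\dots,T$. Job $j$ has a value $v_j\ge0$, a deadline $d_j\in\{1,\dots,T\}$, a demand $D_j>0$ and a parallelism bound $k_j\le k$. It is completed if it receives $D_j$ units in slots $1,\dots,d_j$, with at most $k_j$ in each slot. These amounts may be fractional. A set of jobs is *feasible* if all of them can be completed together, and its *welfare* is its total value. Every job satisfies $d_j\ge s\lceil D_j/k_j\rceil$ for a known $s\ge1$. The case $s=1$ imposes no restriction.

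In a *clock auction* every user starts active, at price zero. The auctioneer raises individual prices, and a user leaves permanently when her price is about to exceed her value. Users leave one at a time, with ties broken by index. The auctioneer's moves are a deterministic function of the job properties and the history. The auction must end with a feasible set of active users, who win and pay their current prices. It has *factor* $\alpha$ if the welfare of the winners is always at least $1/\alpha$ times the optimum.

We let prices rise continuously. Our lower bounds hold even if values come from a known finite set and the auctioneer learns the value of every user who leaves.

## 3 The IntervalClock Auction

Both of our auctions handle the jobs in a fixed order and restore a capacity constraint after each step. Section 3.2 gives the simple version, which needs slackness. Section 3.3 removes that need.

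### 3.1 Preliminaries

Write $x^+=\max(x,0)$. The work that job $j$ must receive by the end of slot $t$ is
$$f_j(t)=\big(D_j-k_j(d_j-t)^+\big)^+ .$$
The following criterion is known [9, 20]. Appendix B includes its short proof.

**Lemma 3.1** *A set $S$ is feasible if and only if $\sum_{j\in S}f_j(t)\le Ct$ for every positive integer $t$.*

Each auction gives every job a *size*. The *unit value* and *unit price* of a job are its value and price divided by its size.

The routine **Trim$(S,b)$** raises a floor $\theta$ from zero. It sets the unit price of each active member of $S$ to the larger of $\theta$ and its previous unit price. It stops as soon as the active members have total size at most $b$. A member leaves when the floor reaches her unit value, which gives the next claim.

**Claim 3.2** *During Trim$(S,b)$, members leave in non-decreasing order of unit value, and the size-weighted average unit price of the active members does not decrease. If some member leaves, then:*

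1. *the remaining total size exceeds $b$ minus the largest size in $S$;*
2. *the unit value of each member who left is at most the unit price of each member who remains.*

### 3.2 A Simple Clock Auction

Let $s>1$, $\lambda=\ln\frac{s}{s-1}$ and $B=C/(s\lambda)$. The size of a job is its demand. For $t=1,\dots,T$, the **SimpleClock** auction calls Trim$(\{j:d_j\le t\},\,Bt)$.

Since $B<C$, the auction may reject jobs that would fit. This idea, and the constant $s\lambda$, appear in the work of Schwiegelshohn and Schwiegelshohn [17] on online utilization. Here they are used for arbitrary values and parallel jobs, within a clock auction.

**Theorem 3.3** *If $s>1$ and $\lambda k<C$, then SimpleClock ends with a feasible set and has factor $\frac{C}{C-\lambda k}\cdot s\ln\frac{s}{s-1}$.*

**Proof.** For every real $\tau>0$, the winners with deadline at most $\tau$ have total demand at most $B\tau$. Slackness gives $k_j\ge sD_j/d_j$, so
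$$f_j(t)\le D_j\big(1-s(1-t/d_j)^+\big)^+=sD_j\int_{1-1/s}^{1}\mathbf 1[d_j\le t/y]\,dy .$$
The sum over the winners is at most $s\int_{1-1/s}^1(Bt/y)\,dy=Ct$. By Lemma 3.1 the winners are feasible.

Fix $z>0$, and call a job *high* if its unit value is at least $z$. We claim that the total demand of the high winners is at least $(B-k/s)/C$ times that of the high jobs in an optimal set. This is clear if no high job leaves.

Otherwise let $t$ be the last round in which a high job leaves. Jobs with deadline at most $t$ have demand at most $kt/s$. By Claim 3.2, those that survive round $t$ are all high and have total demand above $(B-k/s)t$. They all win, and so does every high job with a later deadline. An optimal set has demand at most $Ct$ with deadline at most $t$, which proves the claim.

Integrating over $z$ gives the factor $C/(B-k/s)=s\lambda C/(C-\lambda k)$. $\square$

### 3.3 Removing the Slackness Assumption

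The factor of SimpleClock is still unbounded as $s\to1$. To handle urgent jobs we pass to a logarithmic time axis. Let $a_j=d_j-D_j/k_j$. Give job $j$ the *height* $h_j=D_j/d_j\le k$ and the interval of integers
$$I_j=\{\,i\ge0:\ a_j<2^i<2d_j\,\}.$$
This interval contains $\lceil\log_2d_j\rceil$. The *load* of a set of jobs at a point is the total height of those whose intervals contain the point.

**Lemma 3.4** *A feasible set has load at most $4C$ at every point. A set with load at most $C/3$ at every point is feasible.*

We may therefore work with arbitrary intervals on points $1,\dots,L$ and heights at most $k$. For our jobs we shift the points by one, and $L=1+\lceil\log_2T\rceil$. From now on the size of a job is its height.

The *center* of an interval is its unique point divisible by the highest power of two. The exponent is the *level* of the center. There are $\nu=1+\lfloor\log_2L\rfloor$ levels. An interval whose center $c$ has level $i$ lies in the *range* $(c-2^i,c+2^i)$. Ranges of the same level are disjoint.

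Jobs with a common center can be divided into a few groups of similar extent. The *hull* of such a group is the union of its intervals.

**Lemma 3.5** *Let $S$ be a set of jobs with a common center and total height at most $b$, where $b\ge k$. Then $S$ can be split into a set $S_0$ of height at most $2k$ and at most $\lceil\log_2(b/k)\rceil$ groups, with the following property. At every point $t$, the groups whose hulls contain $t$ have total height at most four times the load of $S$ at $t$.*

The auction has a parameter $B\ge16k$. Each group $G$ has a hull $H_G$, fixed when the group is formed, and a *quota* $x_G$. Let $q_G$ be the height-weighted average unit price of its active members.

**IntervalClock.** Go over the centers $c$ in non-decreasing order of level, and do the following.

1. *Charge for entry.* Raise the unit price of each job $j$ with center $c$ to
$$\frac8B\sum_{G:\,H_G\cap I_j\ne\emptyset}x_Gq_G .$$
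2. *Admit.* Call Trim on the jobs with center $c$, with bound $B/8$. The survivors form the set $S$ of *admitted* jobs.
3. *Make room.* For each existing group $G$, let $\ell_G$ be the total height of the jobs of $S$ that meet $H_G$. Multiply $x_G$ by $1-4\ell_G/B$, and call Trim$(G,\,x_G+2k)$.
4. *Form groups.* Split $S$ by Lemma 3.5. The jobs of $S_0$ face no further price increase. Each new group gets its total height as its quota.

Since $\ell_G\le B/8$, one execution of step 3 at most halves a quota. So if the users who leave turn out to be valuable, a comparable amount of quota stays behind at a price at least as high.

Let $m_G$ be the active height of $G$. By Claim 3.2, $q_G$ never decreases, and between iterations
$$x_G\le m_G\le x_G+2k,\qquad\text{with } m_G>x_G+k\text{ once any member has left.}\tag{1}$$

**Claim 3.6** *The winners have load at most $B+2k\nu\log_2(B/k)$ at every point.*

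**Analysis.** We charge the value of the users who leave to the revenue $\mathrm{Rev}$. Let $A$ be the sum of the prices of all admitted jobs at the time of their admission. When step 3 changes $(x_G,q_G)$ from $(x,q)$ to $(x',q')$, call $(x-x')q$ its *loss* and $x'(q'-q)$ its *gain*. Let $X$ be the total loss and $Y$ the total gain.

**Claim 3.7** *$X\le A/2$ and $A/2+Y\le\mathrm{Rev}$.*

**Proof.** The loss in one iteration is
$$\sum_G\frac{4\ell_G}{B}x_Gq_G=\frac12\sum_{j\in S}h_j\cdot\frac8B\sum_{G:\,H_G\cap I_j\neq\emptyset}x_Gq_G .$$
By step 1, this is at most half the total price of $S$. Hence $X\le A/2$.

The product $x_Gq_G$ starts at the total admission price of $G$ and then changes by gain minus loss. By (1), the winners in $G$ pay at least its final value. The jobs in the sets $S_0$ pay their admission prices. Thus $\mathrm{Rev}\ge A-X+Y\ge A/2+Y$. $\square$

**Lemma 3.8** *Let $O$ be a set of jobs with load at most $\Lambda$ at every point. Its value is at most $3+64\Lambda/B$ times the welfare of IntervalClock.*

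**Proof.** We divide the losers in $O$ by the step in which they leave.

*Step 1.* Let $M_G$ be the largest value of $x_Gq_G$ between iterations. Then $\sum_GM_G\le A+Y\le2\,\mathrm{Rev}$. A job $j$ that leaves in step 1 has $v_j\le\frac8Bh_j\sum M_G$, summed over the earlier groups whose hulls meet $I_j$.

Let $G$ be such a group. The center of $j$ differs from that of $G$ and has at least the same level, so it lies outside $H_G$. Hence $I_j$ contains an endpoint of $H_G$. The jobs of $O$ that contain an endpoint of $H_G$ have total height at most $2\Lambda$. So the value lost in step 1 is at most
$$\frac8B\cdot2\Lambda\cdot2\,\mathrm{Rev}=\frac{32\Lambda}{B}\,\mathrm{Rev}.$$

*Step 2.* Suppose a job with center $c$ leaves in step 2. Then the jobs admitted at $c$ have total height above $B/8-k\ge B/16$, and their unit prices are at least its unit value. The jobs of $O$ with center $c$ have total height at most $\Lambda$. Summing over the centers, the value lost is at most $\frac{16\Lambda}{B}A\le\frac{32\Lambda}{B}\,\mathrm{Rev}$.

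*Step 3.* Fix a group from which some member leaves. Let $x_e,m_e,q_e$ be its parameters after the $e$-th execution of step 3 on it, for $e=0,\dots,r$. By Claim 3.2, the members who leave have total value at most $\sum_{e\ge1}(m_{e-1}-m_e)q_e$. By (1), for every $e\ge1$,
$$m_{e-1}-m_r\le x_{e-1}-x_r+k .$$
Since $q_e$ is non-negative and non-decreasing, summation by parts gives
$$\sum_{e\ge1}(m_{e-1}-m_e)q_e\le\sum_{e\ge1}(x_{e-1}-x_e)q_e+kq_r .$$
A quota is at most halved at a time, so $x_{e-1}-x_e\le x_e$. The $e$-th term on the right is therefore at most the loss plus the gain of execution $e$. Also $kq_r\le m_rq_r$, which is the revenue from the group. Over all groups, the value lost is at most $X+Y+\mathrm{Rev}\le2\,\mathrm{Rev}$.

Finally, the revenue and the value of the winners in $O$ are each at most the welfare of the auction. $\square$

**Theorem 3.9** *Let $\nu=1+\lfloor\log_2(1+\lceil\log_2T\rceil)\rfloor$. Suppose that $C/k\ge96$ and $C/k\ge12\nu\log_2(C/k)$. For every $s\ge1$, IntervalClock with $B=C/6$ ends with a feasible set and has factor $1539$.*

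**Proof.** By Claim 3.6 the winners have load at most $C/3$, so they are feasible by Lemma 3.4. By the same lemma, we may apply Lemma 3.8 to an optimal set with $\Lambda=4C$. $\square$

For $n$ fixed intervals on $m$ machines, only the right endpoints matter, so $L\le n$. Taking $k=1$, $B=m/2$ and $\Lambda=m$ gives the following.

**Corollary 3.10** *If $m\ge32$ and $m\ge4(1+\log_2n)\log_2m$, then weighted interval scheduling with $n$ jobs and $m$ machines has a clock auction with factor $131$.*

## 4 Incentive Compatibility

With known job properties, both auctions are obviously strategyproof and weakly group-strategyproof, as all clock auctions are [14, 16]. GreedyRTL was also designed to elicit the job properties. SimpleClock can do this under a standard convention: a winner receives exactly her reported demand, and her output is released at her reported deadline. We make no such claim for IntervalClock.

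**Theorem 4.1** *Suppose that users report $(d_j,D_j,k_j)$ before SimpleClock starts, and that true and reported properties satisfy the conditions of Section 2. Under the convention above, and for any reports and exit prices of the others, a user maximizes her utility by reporting truthfully and leaving at her value.*

## 5 Lower Bounds

### 5.1 A Loss of Order $1/s$

The first bound uses three contested slots. Whichever jobs the auction removes first, some survivors may turn out to be valuable and leave gaps that the removed jobs would have filled best.

**Theorem 5.1** *Let $s\ge1$, $k=1$ and $T=\lceil3s\rceil+3$, and let $C$ be any positive multiple of $4$. No clock auction has a factor below $1+\frac1{120s+108}$.*

Define the *large-cluster factor* $\rho(s)$ as follows. Take the best factor of a clock auction, then its limit superior as $C/k\to\infty$, and then the supremum over $T$. Since $s\ln\frac s{s-1}\le1+1/s$ for $s\ge2$, Theorems 3.3, 3.9 and 5.1 determine its order.

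**Corollary 5.2** *$\rho(s)=1+\Theta(1/s)$, uniformly over $s\ge1$.*

### 5.2 The Cluster Must Grow with the Horizon

For the second bound we place one user at each node of a tree whose leaves have equal depth. The tree is *cut* once every root-to-leaf path contains a user who has left.

An adversary keeps a non-decreasing *threshold* for each active user. She leaves when her price is about to exceed it, and it then becomes her value. The value of a winner is her final threshold. The run of the auction is consistent with these values. Let $\mathrm{Out}$ be the total value of the users who have left, and $\mathrm{In}$ the total threshold of the active users.

The next lemma nests the harmonic adversary used in earlier lower bounds [5, 6].

**Lemma 5.3** *Fix $0<\varepsilon\le1/2$. For every integer $r\ge0$ and every $Q\ge1$, there are a tree of depth $r$ and an adversary with the following properties. The adversary is given a scale $\theta>0$, which may be increased during the run by a total factor of at most $Q$. It may stop, after which its scale and thresholds are frozen.*

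1. *It stops no later than the moment the tree is cut.*
2. *When it stops, $\mathrm{Out}\ge\theta$.*
3. *Before it stops, $\mathrm{In}\le2\theta+2\varepsilon r\,\mathrm{Out}$. Afterwards, $\mathrm{In}\le2\varepsilon r\,\mathrm{Out}$.*

*For $Q=1$, the number $L$ of leaves satisfies $\log_2L\le(2/\varepsilon)^{2r}$.*

**Theorem 5.4** *Let $s=k=1$, and fix an integer $C\ge1$. Every clock auction has factor $\Omega\big((\log\log T)^{1/(2C)}\big)$. For interval scheduling with $n$ jobs on a fixed number $m$ of machines, every clock auction has factor $\Omega\big((\log n)^{1/(2m)}\big)$. The implied constants depend on $C$ and $m$.*

The exact growth of $C/k$ needed for a constant factor remains open, as does the exact value of $\rho(s)$.

## A Related Work

**Scheduling problems.** Wu and Loiseau [20] removed the term $\frac C{C-k}$ from the greedy bound of [11], and showed that $\frac s{s-1}$ is optimal for their class of greedy algorithms. Guo and Shen [8] report a $\frac C{C-k}$-approximation algorithm that needs no slackness. Truthful primal-dual mechanisms achieve constant factors for packing problems with large capacities [1, 4]. All of these algorithms read the values of the jobs they accept, which a clock auction cannot do.

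**Clock auctions.** Ascending auctions are optimal on matroids [3], and SimpleClock can be viewed as such an auction for nested capacity constraints. Dütting, Gkatzelis and Roughgarden [6] began the study of approximation by clock auctions. Kim [13] considered interval constraints, with factors that depend on the interval lengths. The best deterministic factor for general downward-closed constraints is $\Theta(\log n)$ [5, 18]. Randomization and priors allow better factors [7, 18], and our lower bounds do not cover those settings.

**Techniques.** IntervalClock combines three older ideas. Charging a newcomer twice the value it displaces is standard in online interval scheduling [19], and is related to the local-ratio method [2]. Giving up some users in order to learn about the rest is the idea of trade reduction [15]. Lemma 3.5 is a form of geometric grouping [12].

## B Proofs Omitted from Section 3

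**Proof of Lemma 3.1.** Build a network with an arc of capacity $D_j$ from the source to job $j$, arcs of capacity $k_j$ from $j$ to the slots $1,\dots,d_j$, and an arc of capacity $C$ from each slot to the sink. By the max-flow min-cut theorem, $S$ is feasible if and only if every set $U$ of slots satisfies
$$\sum_{j\in S}\big(D_j-k_j\,|\{1,\dots,d_j\}\setminus U|\big)^+\le C|U| .$$
Among sets of size $t$, the left side is largest for $U=\{1,\dots,t\}$, where it equals $\sum_jf_j(t)$. It vanishes for $t=0$. The inequalities for $t>T$ follow from the one for $T$. $\square$

**Proof of Lemma 3.4.** Let $i\in I_j$. If $d_j\le2^{i+1}$, then $f_j(2^{i+1})=h_jd_j>h_j2^{i-1}$. Otherwise $f_j(2^{i+1})=k_j(2^{i+1}-a_j)\ge h_j2^i$. Lemma 3.1 at $t=2^{i+1}$ now bounds the load of a feasible set at $i$ by $4C$.

Conversely, suppose all loads are at most $C/3$. Fix $t$, and let $i=\lceil\log_2t\rceil$. We always have $f_j(t)\le h_jt$. A job with $f_j(t)>0$ and $d_j>2^{i-1}$ has $i\in I_j$, so these jobs contribute at most $Ct/3$ to $\sum_jf_j(t)$.

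Any other contributing job has $i'=\lceil\log_2d_j\rceil<i$, with $i'\in I_j$ and $D_j\le h_j2^{i'}$. These jobs contribute at most $\frac C3\sum_{0\le i'<i}2^{i'}<2Ct/3$. Lemma 3.1 gives feasibility. $\square$

**Proof of Lemma 3.5.** The load of $S$ is non-decreasing up to the center and non-increasing after it. Let $\delta_j$ be the minimum load of $S$ on $I_j$. It is attained at an endpoint of $I_j$.

For any $y>0$, the jobs with $\delta_j\le y$ have total height at most $2y$. Indeed, the jobs whose left endpoint has load at most $y$ all contain the rightmost such endpoint, so their total height is at most $y$. The same holds for right endpoints.

Let $S_0=\{j:\delta_j\le k\}$, and let the groups be the nonempty sets $S_i=\{j:2^{i-1}k<\delta_j\le2^ik\}$ for $i\ge1$. Since $\delta_j\le b$, there are at most $\lceil\log_2(b/k)\rceil$ groups.

Given $t$, let $i\ge1$ be the largest index for which the hull of $S_i$ contains $t$, if there is one. Some member of $S_i$ contains $t$, so the load at $t$ exceeds $2^{i-1}k$. The groups $S_1,\dots,S_i$ have total height at most $2^{i+1}k$. $\square$

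**Proof of Claim 3.6.** We first show by induction that $\sum_{G:\,t\in H_G}x_G\le B$ for every point $t$. Let $\ell$ be the load at $t$ of the newly admitted set. Each old group whose hull contains $t$ has $\ell_G\ge\ell$, so these quotas fall to a total of at most $(1-4\ell/B)B$. By Lemma 3.5, the new groups add at most $4\ell$.

By (1), each group exceeds its quota by at most $2k$. Each set $S_0$ has height at most $2k$. One center therefore contributes an excess of at most
$$2k\big(1+\lceil\log_2(B/8k)\rceil\big)\le2k\log_2(B/k).$$
A point lies in the ranges of at most $\nu$ centers. $\square$

## C Proofs Omitted from Section 4

**Proof of Theorem 4.1.** Fix the other users, and treat their exit prices as their values. Suppose user $j$ reports deadline $d$ and demand $D$, and leaves at a unit price $z$ that differs from all other unit values. By Claim 3.2, jobs of unit value below $z$ affect neither $j$ nor the jobs of unit value above $z$.

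Run the auction on the latter jobs alone. Let $W_z(t)$ be the active demand with deadline at most $t$ at the start of round $t$. We claim that $j$ wins if and only if
$$W_z(t)+D\le Bt\qquad\text{for all }t=d,\dots,T.$$
Before round $d$ she plays no role. From then on, as long as the inequality holds, no job of unit value at least $z$ leaves in either run. When it first fails, she leaves.

This condition becomes weaker as $d$ grows or $D$ falls, and it does not involve $k_j$. A winner pays $D$ times the infimum of the values $z$ with which she wins. So reporting an earlier deadline or a larger demand cannot lower the price of winning, and reporting another parallelism bound does not change it. Reporting a later deadline or a smaller demand leaves her job without value.

A truthful user thus faces the lowest price of any useful report. She wins if that price is below her value, and loses if it is above. $\square$

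## D Proofs Omitted from Section 5

**Proof of Theorem 5.1.** Let $u=\lceil3s\rceil$. All parallelism bounds are $1$. There are $Cu$ *filler* jobs with demand $1$, deadline $u$ and value $10$.

For each of the six intervals $I\in\{1,2,3,12,23,123\}$ of $\{1,2,3\}$, there are $C$ jobs of *type* $I$, with demand $|I|$ and deadline $u+\max I$. All jobs have slackness at least $s$. For a vector $p\in\mathbb R^3$, write $p(I)=\sum_{t\in I}p_t$. Let $b=(7,4,1)$. A job $j$ of type $I$ has value $b(I)+w_j$. Its *bonus* $w_j$ is normally $0$, $1$ or $3$ for $|I|=1$, $2$ or $3$. The bonus of a *raised* job, marked by a star, is larger by $3$.

*An upper bound on welfare.* Let $p$ be one of
$$(1,1,1),\qquad(3,0,0),\qquad(2,-1,2),\qquad(-1,2,2),$$
or the reversal of one of these. Price a unit of work at $10$ in the slots up to $u$, and at $b_t+p_t$ in slot $u+t$. In every case these prices are non-negative and non-increasing in time.

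Completing a filler therefore uses capacity worth $10$, and completing a job of type $I$ uses capacity worth at least $b(I)+p(I)$. Call $w_j-p(I)$ the *surplus* of such a job. With $K=10u+12$, the whole capacity is worth $C(K+3)$. Hence every feasible set satisfies
$$\frac{\text{welfare}}C\le K+3+\frac{\text{total surplus}}C.\tag{2}$$
Conversely, a schedule that runs all fillers and tiles the last three slots of every server has welfare $CK$ plus its total bonus.

*The adversary.* Run the auction with no job raised. Let $x_I$ be the fraction of the jobs of type $I$ that are active. Suppose the auction ends with $x_1,x_3>3/4$. Then (2) with $p=(1,1,1)$ bounds its welfare by $C(K+3/2)$, whereas the fillers and the jobs of type $123$ achieve $C(K+3)$.

Otherwise, consider the first moment at which $\min(x_1,x_3)=3/4$. The bonuses and our price vectors are symmetric under reversal, so assume $x_1=3/4\le x_3$. Raising jobs that are active at this moment does not change the run up to it. We raise active jobs according to the first row below that applies. All quantities are in units of $C$, and $K$ is omitted from both welfare columns.

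| Case | Raised jobs | $p$ | Active types with positive surplus | Bound (2) | Better tiling | Its welfare |
|---|---|---|---|---|---|---|
| $x_{23}\le\frac12$ | $\frac34$ of type $1$ | $(3,0,0)$ | $23$ | $3.5$ | $\frac34(1^*,23)+\frac14(123)$ | $3.75$ |
| $x_2\le\frac12$ | $\frac34$ each of types $1,3$ | $(2,-1,2)$ | $1^*,2,3^*$ | $5$ | $\frac34(1^*,2,3^*)+\frac14(123)$ | $5.25$ |
| otherwise | $\frac12$ each of types $2,3,23$ | $(-1,2,2)$ | $1,2^*,3^*$ | $4.75$ | $\frac12(1,23^*)+\frac12(1,2^*,3^*)$ | $5$ |

Every positive surplus in the table equals $1$, and only jobs active at this moment can win. In all cases the auction obtains at most $C(K+5)$ and falls short of the optimum by at least $C/4$. Its factor is therefore at least
$$1+\frac1{4(K+5)}=1+\frac1{40u+68}\ge1+\frac1{120s+108}.\qquad\square$$

**Proof of Lemma 5.3.** We use induction on $r$. For $r=0$, the single user has threshold $\theta$, and the adversary stops when she leaves.

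For $r\ge1$, let $y=1+\log_2Q$ and $N=\lfloor e^{2y/\varepsilon^2}\rfloor$, so that $\sum_{i\le N}1/i\ge2y/\varepsilon^2$. Attach to a root $N$ copies of the tree for $(r-1,NQ)$, each with its own adversary. The root has threshold $\theta$. While $i$ children have not stopped, each of them is given the scale $\varepsilon\theta/i$. This scale grows by a total factor of at most $NQ$.

After each departure, the affected child reacts first. The parent then stops if the root has left or if $\mathrm{Out}\ge\theta/\varepsilon$. Otherwise it updates the scales. Property 2 is immediate.

*Property 3.* Up to and including the moment of stopping, the children contribute at most $2\varepsilon\theta+2\varepsilon(r-1)\,\mathrm{Out}$ to $\mathrm{In}$. An active root contributes $\theta$. Hence
$$\mathrm{In}\le2\theta+2\varepsilon(r-1)\,\mathrm{Out}.$$
If the adversary stops because the root has left, then the root contributes nothing and $2\varepsilon\theta\le2\varepsilon\,\mathrm{Out}$. If it stops because $\mathrm{Out}\ge\theta/\varepsilon$, then $2\theta\le2\varepsilon\,\mathrm{Out}$. In both cases $\mathrm{In}\le2\varepsilon r\,\mathrm{Out}$. Afterwards $\mathrm{In}$ can only fall and $\mathrm{Out}$ can only rise.

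*Property 1.* Suppose the tree is cut and the adversary has not stopped. The root is then active, so all children are cut and have stopped, one at a time. Let $\theta_i$ be the parent's scale when the number of unstopped children fell from $i$ to $i-1$. The child that stopped then had already contributed at least $\varepsilon\theta_i/i$ to $\mathrm{Out}$.

The scales $\theta_i$ fall into at most $y$ classes, each spanning a factor of at most two. In some class $\sum1/i\ge2/\varepsilon^2$. At the last of the moments in this class, with current scale $\theta$, we had
$$\mathrm{Out}\ge\frac{\varepsilon\theta}2\cdot\frac2{\varepsilon^2}=\frac\theta\varepsilon .$$
The adversary would have stopped then, a contradiction.

*Size.* Passing to a child replaces $y$ by $y+\log_2N\le4y/\varepsilon^2$. Starting from $Q=1$, the final value of $Q$ is the number of leaves. Thus $\log_2L\le(2/\varepsilon)^{2r}$. $\square$

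**Proof of Theorem 5.4.** Let $R\ge1$. Apply Lemma 5.3 with $r=C$, $Q=\theta=1$ and $\varepsilon=1/(4CR)$. Number the leaves $1,\dots,L$ from left to right, and put $M=C+2$. A node whose leaves are $i,\dots,i'$ becomes a job with parallelism bound $1$, deadline $M^{i'}$ and demand $M^{i'}-M^{i-1}$. The horizon is $T=M^L$.

The $C+1$ jobs on the path to leaf $i$ each have $f_j(M^i)\ge M^i\frac{C+1}{C+2}$. Since $(C+1)^2>C(C+2)$, they are not feasible together. The auction must therefore cut the tree. By Lemma 5.3, its welfare is at most $2\varepsilon C\,\mathrm{Out}$, and $\mathrm{Out}\ge1$.

The jobs at any one depth can run on a single server, each in the slots $M^{i-1}+1,\dots,M^{i'}$. Omitting the least valuable of the $C+1$ depths gives welfare at least $\mathrm{Out}/2$. The factor is thus at least $1/(4\varepsilon C)=R$. Since $\log_2L\le(8CR)^{2C}$, this instance has $\log\log T=O(R^{2C})$ for fixed $C$, which proves the first bound.

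For interval scheduling, use the same tree with $m$ in place of $C$, and give each node the interval formed by its leaves. A root-to-leaf path is again infeasible, each depth fits on one machine, and $n\le(m+1)L$. $\square$
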